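# LIMIT LAWS FOR SAMPLE SOLUTIONS OF MONOTONE PROBLEMS WITH APPLICATIONS TO SUPREMUM FUNCTIONS AND STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample average approximations of monotone stochastic inclusions with square integrable, possibly nonsmooth data. These include convex and concave-convex stochastic programs. Consider a finite-dimensional problem with a unique solution and an invertible noise covariance. We prove that, at whatever rate the sample solution converges, it is equivalent to the solution of the true problem with a random constant perturbation. No differentiability or growth condition is needed. Every scalar rate that yields a nonzero limit law is then regularly varying, and for convex minimization we determine all these laws and their domains of attraction. Along sequences of minimax problems one further term can survive, a Gaussian skew-symmetric matrix. Finally, we consider suprema of concave-convex expectations on a separable Hilbert space, with a finite-dimensional compact convex index set. Their sample proximal points are asymptotically normal for almost every base point and linear perturbation in the index.

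**Key words.** supremum function, Moreau envelope, sample average approximation, monotone operator, limit law, stochastic programming.

**AMS subject classifications.** 90C15; 49J53; 47H05; 60F05

## 1. Introduction.

Suprema of expectations describe robust objectives and expectation constraints in stochastic programming. Pérez-Aros and Vilches [14] showed that the Moreau envelope commutes with the supremum of a concave-convex family. For a compact index set, the proximal point and an active index then form a saddle point, without any smoothness or qualification condition. In practice the expectations are replaced by sample averages, and one would like to know the resulting error in the same generality.

The available limit theorems need more structure. The results of Shapiro [17] and King and Rockafellar [9] rest on differentiability or continuity properties of the random gradients and on regularity of the solution map. The theorem of Davis, Drusvyatskiy and Jiang [6, Theorem 3.1] requires a smooth random operator and a smooth solution map (see also [7]). Convexity arguments allow nonsmooth losses in minimization problems when the expected objective has a second-order expansion [4, 8, 13], and they give other rates in particular models [10]. We refer to [18] for optimal values of minimax problems and to [1] for smooth problems in Hilbert space. One obstacle to a general theory is that even the uniform law of large numbers can fail for subdifferentials [20].

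These works give sufficient conditions. For sample quantiles there is a complete answer: Smirnov [19] found all limit laws and their domains of attraction, and Bahadur [2] gave a linearization in the regular case. Scalar convex M-estimators have also been studied from Smirnov's viewpoint by Ferger. We know of no such classification in higher dimension.

In this paper, we consider an inclusion $0\in\mathbb EA(\omega,z)+B(z)$ in $\mathbb R^d$, where $A(\omega,\cdot)$ is monotone with a square integrable local bound and $B$ is maximal monotone. Let $S=(\mathbb EA+B)^{-1}$. Suppose that the solution $\bar z$ is unique. Choose $s(\omega)\in A(\omega,\bar z)$ with $-\mathbb Es\in B(\bar z)$, and suppose that its covariance is invertible. Our main result, Theorem 3.5, states that the sample solution $z_n$ satisfies

$$r_n\Big(z_n-S\Big(\mathbb Es-\frac1n\sum_{i=1}^ns(\omega_i)\Big)\Big)\to0\quad\text{in probability}$$

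for every scalar sequence $r_n$ such that $r_n(z_n-\bar z)$ is tight. We deduce that a nonzero limit law forces $r_n$ to be regularly varying. For convex minimization, these laws are exactly those of $\nabla h(Z)$, where $Z$ is Gaussian and $h\not\equiv0$ is nonnegative, convex and positively homogeneous of degree at least one.

The proof uses that a nonnegative, suitably dominated remainder with small mean has small variance. This principle is familiar for convex losses [5, 8, 13]. We combine it with Minty's device and with the graphical viewpoint of [9]. For monotone operators it leaves an affine noise with a skew-symmetric linear part. That part can survive along sequences of minimax problems, but it vanishes for a fixed problem with a unique solution. A deterministic relative of the last fact is the splitting of directional derivatives of saddle functions [15, Theorem 35.6].

Section 2 collects the tools. Section 3 contains the linearization results, and Section 4 the description of rates and limit laws. Section 5 treats minimax programs and proximal points of supremum functions. Section 6 records what is left open.

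## 2. Preliminaries.

**2.1. Monotone operators.** We write $\mathbb B$ for the closed unit ball and $N_Q$ for the normal cone to $Q$. The following facts about maximal monotone operators on $\mathbb R^d$ are in [16, Chapters 5 and 12].

- The domain lies between a convex set and its closure, and so does the range.
- A value is nonempty and bounded exactly at the interior points of the domain. The operator is locally bounded and upper semicontinuous there.
- A sequence of such operators whose graphs meet a fixed bounded set has a subsequence that converges graphically to a maximal monotone operator.
- (Mignot [12]) At almost every interior point $w$ of its domain, $T$ is *differentiable*: $T(w)=\{u\}$ and $T(w+h)\subset u+Mh+o(\|h\|)\mathbb B$ for some matrix $M$.

We call a sequence $(T_n)$ of maximal monotone operators *bounded* if, for every $R$ and all large $n$, we have $R\mathbb B\subset\operatorname{dom}T_n$ and $T_n(R\mathbb B)$ lies in a ball independent of $n$. We write $T_n\to T$ if the sequence is bounded and converges graphically. Then $T$ is maximal monotone with domain $\mathbb R^d$. If $w_n\to w$, every sequence $u_n\in T_n(w_n)$ is bounded and has its cluster points in $T(w)$.

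LEMMA 2.1. *Let $T$ be maximal monotone with domain $\mathbb R^d$, let $(w_j)$ be dense, and let $u_j\in T(w_j)$. Then $y\in T(p)$ if and only if $\langle w_j-p,u_j-y\rangle\ge0$ for all $j$. Moreover, the range of $T$ lies in $\overline{\operatorname{co}}\{u_j\}$.*

*Proof.* Necessity is monotonicity. Conversely, given a unit vector $e$, choose indices along which $w_j\to p$ and $(w_j-p)/\|w_j-p\|\to e$. A cluster point $u$ of the corresponding $u_j$ belongs to $T(p)$ and satisfies $\langle e,y\rangle\le\langle e,u\rangle$. Both assertions follow by separation. ∎

In particular, two such operators that agree almost everywhere coincide.

**2.2. Stochastic monotone problems.** Let $(\Omega,\mathcal A,\mathbb P)$ be a probability space, and let $\omega_1,\omega_2,\dots$ be independent with law $\mathbb P$. We denote convergence in law by $\Rightarrow$ and set

$$\mathbb G_nh:=n^{-1/2}\sum_{i=1}^n\big(h(\omega_i)-\mathbb Eh\big),\qquad\text{so that}\quad\mathbb E\|\mathbb G_nh\|^2\le\mathbb E\|h\|^2.$$

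DEFINITION 2.2. *A stochastic monotone problem is a pair $(A,B)$ with the following properties. The operator $B$ is maximal monotone on $\mathbb R^d$. For each $\omega$, the operator $A(\omega,\cdot)$ is monotone on $\overline{\operatorname{dom}B}$, with closed graph and nonempty convex values. Each $A(\cdot,z)$ is measurable, and on every bounded set $A(\omega,\cdot)$ is bounded by a square integrable function of $\omega$. The problem is called potential if $B$ and all $A(\omega,\cdot)$ are cyclically monotone.*

Convex minimization problems are potential. Put $\bar A(z):=\mathbb EA(\omega,z)$, an Aumann integral, and $\hat A_n:=\frac1n\sum_{i\le n}A(\omega_i,\cdot)$. The *solution map* is $S:=(\bar A+B)^{-1}$. A *sample solution* is any random vector $z_n$ that solves $0\in\hat A_n(z)+B(z)$ whenever this inclusion is solvable.

LEMMA 2.3. *The operators $\bar A+B$ and $\hat A_n+B$ are maximal monotone.*

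*Proof.* Let $M$ be $\bar A$ or $\hat A_n$. It is monotone, locally bounded and upper semicontinuous, with nonempty compact convex values. For $\bar A$, upper semicontinuity follows from Fatou's lemma applied to support functions.

Fix $p$, $z_0\in\operatorname{dom}B$ and $R>\|z_0\|$. Let $J$ be the resolvent of the maximal monotone operator $B+N_{R\mathbb B}$. Kakutani's theorem for $a\mapsto M(J(p-a))$ gives $z$ with $p\in z+M(z)+B(z)+N_{R\mathbb B}(z)$. Monotonicity bounds $\|z-z_0\|$ independently of $R$, so the normal cone is trivial for large $R$. Minty's theorem completes the proof. ∎

If $z\in S(v)$, there is a measurable selection $s(\omega)\in A(\omega,z)$ with $v-\mathbb Es\in B(z)$. We call $s$ a *certificate* of $(v,z)$. It satisfies $v+n^{-1/2}\mathbb G_ns\in(\hat A_n+B)(z)$. Hence, whenever the sample inclusion is solvable,

$$\langle\sqrt n\,v+\mathbb G_ns,\;z-z_n\rangle\ge0.\tag{2.1}$$

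If $s'$ is a certificate of $(v',z')$, the monotonicity of $A(\omega,\cdot)$ and of $B$ gives

$$\langle s-s',z-z'\rangle\ge0\ \text{ a.s.},\qquad\mathbb E\langle s-s',z-z'\rangle\le\langle v-v',z-z'\rangle.\tag{2.2}$$

## 3. Linearization of sample solutions.

**3.1. Sequences of problems.** We first let the problem $(A^n,B^n)$, with solution map $S^n$, depend on the sample size $n$. We assume:

**(H)** There are sets $U_n$ and functions $L_n$, with $(L_n^2)$ uniformly integrable, such that $A^n(\omega,U_n)\subset L_n(\omega)\mathbb B$. For every $R$, we have $S^n(Rn^{-1/2}\mathbb B)\subset U_n$ for large $n$.

The results of this section also hold along subsequences of sample sizes.

THEOREM 3.1. *Assume (H). Let $r_n>0$ and $a_n\in\mathbb R^d$ be such that the operators $T_n(w):=r_n(S^n(w/\sqrt n)-a_n)$ satisfy $T_n\to T$. Then the sample inclusion is solvable with probability tending to one, and $Y_n:=r_n(z_n-a_n)$ is tight. Every limit law of $(Y_n)$ is the law of a random vector $Y$ satisfying*

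$$Y\in T(-\xi-KY)\quad\text{a.s.}\tag{3.1}$$

*Here $(\xi,K)$ is centered and jointly Gaussian, $K$ is a skew-symmetric matrix, and $\mathbb E\|\xi+Ku\|^2\le\sigma^2:=\sup_n\mathbb EL_n^2$ for all $u$ in the range of $T$. For potential problems one can take $K=0$.*

*Proof.* Fix a dense sequence $(w_j)_{j\ge0}$ with $w_0=0$ that contains all integer multiples of the coordinate vectors $e_i$. For large $n$, choose $z_{n,j}\in S^n(w_j/\sqrt n)$ with a certificate $s_{n,j}$, and put $u_{n,j}:=r_n(z_{n,j}-a_n)$. By (2.1),

$$\langle w_j+\mathbb G_ns_{n,j},\;u_{n,j}-Y_n\rangle\ge0.\tag{3.2}$$

*Tightness.* Fix $M\in\mathbb N$, and consider $2d$ indices with $w_j=\pm Me_i$. With probability at least $1-8d^2\sigma^2/M^2$, all the corresponding $\mathbb G_ns_{n,j}$ have norm at most $M/(2\sqrt d)$. On this event the vectors $p_j:=w_j+\mathbb G_ns_{n,j}$ satisfy

$$\max_j\langle p_j,e\rangle\ge M/(2\sqrt d)\quad\text{for every unit vector }e.$$

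Since $p_j/\sqrt n$ lies in the range of the sample operator, the origin is interior to the convex hull of that range. It therefore belongs to the range. Moreover, (3.2) gives $\|Y_n\|\le4\sqrt d\max_j\|u_{n,j}\|$. As $M$ is arbitrary, the first two assertions follow.

*Passage to the limit.* By (2.2), the variables

$$\Delta^n_{jk}:=\langle s_{n,j}-s_{n,k},\;u_{n,j}-u_{n,k}\rangle$$

are nonnegative and have mean $O(n^{-1/2})$. They are bounded by a constant multiple of $L_n$. Thus

$$\Delta^n_{jk}\to0\quad\text{in }L^2.\tag{3.3}$$

Given any subsequence, extract another one along which $u_{n,j}\to u_j\in T(w_j)$ for all $j$, all covariances of the $s_{n,j}$ converge, and

$$\big(Y_n,(\mathbb G_ns_{n,j})_j\big)\Rightarrow\big(Y,(g_j)_j\big).$$

By Lindeberg's theorem, $(g_j)$ is a centered Gaussian family with $\mathbb E\|g_j\|^2\le\sigma^2$. From (3.2) and (3.3), almost surely,

$$\langle w_j+g_j,u_j-Y\rangle\ge0,\qquad\langle g_j-g_k,u_j-u_k\rangle=0\quad\text{for all }j,k.\tag{3.4}$$

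*Localization.* Let $V:=\operatorname{span}\{u_j-u_0\}$, with orthogonal projection $\Pi$. We claim that $Y-u_0\in V$ almost surely. Since

$$\langle w_k-\Pi w_j,u_k-u_j\rangle=\langle w_k-w_j,u_k-u_j\rangle\ge0,$$

Lemma 2.1 gives $u_j\in T(\Pi w_j)$. Let $e\in V^\perp$ and $M>0$, and choose $j$ with $\|w_j-Me\|\le1$. Then $u_j\in T(\mathbb B)$, and (3.4) gives

$$M\langle e,Y-u_0\rangle\le(1+\|g_j\|)\|u_j-Y\|.$$

The right side is bounded in probability as $M\to\infty$. Hence $\langle e,Y-u_0\rangle\le0$ almost surely, which proves the claim.

*Structure of the noise.* Put $v_j:=u_j-u_0$ and $h_j:=\Pi(g_j-g_0)$. The equalities in (3.4) imply $\langle h_j,v_k\rangle=-\langle h_k,v_j\rangle$. Every linear relation among the $v_j$ therefore also holds among the $h_j$. Consequently $Kv_j:=h_j$, together with $K=0$ on $V^\perp$, defines a skew-symmetric matrix.

With $\xi:=\Pi g_0-Ku_0$, the pair $(\xi,K)$ is Gaussian and $\Pi g_j=\xi+Ku_j$. Since $u_j-Y\in V$ and $K$ is skew-symmetric, (3.4) becomes

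$$\langle w_j+\xi+KY,\;u_j-Y\rangle\ge0\quad\text{for all }j.$$

Lemma 2.1 yields (3.1). It also extends the variance bound from the $u_j$ to the range of $T$, by convexity.

*Potential problems.* The cyclic sum

$$\langle s_{n,0},u_{n,0}-u_{n,j}\rangle+\langle s_{n,j},u_{n,j}-u_{n,k}\rangle+\langle s_{n,k},u_{n,k}-u_{n,0}\rangle$$

is nonnegative, and so is the sum for the reversed cycle. The two add up to $\Delta^n_{0j}+\Delta^n_{jk}+\Delta^n_{k0}$, so each tends to zero in $L^2$. Applying $\mathbb G_n$ and passing to the limit gives $\langle Kv_j,v_k\rangle=0$. Thus $K=0$. ∎

The matrix $K$ cannot be omitted for minimax problems, even under uniform strong convexity and concavity.

*Example 3.2.* Let $\zeta$ be standard normal in $\mathbb R^3$. On the square $[-n^{-1/2},n^{-1/2}]^2$, minimize in $y$ and maximize in $c$ the expectation of

$$\tfrac12y^2-\tfrac12c^2+\zeta_1y-\zeta_2c+\sqrt n\,\zeta_3\,yc.$$

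Condition (H) holds. For $r_n=\sqrt n$ and $a_n=0$, every $T_n$ is the projection onto $[-1,1]^2$. Relation (3.1) holds exactly for each $n$, with $\xi=(\mathbb G_n\zeta_1,\mathbb G_n\zeta_2)$ and $K_{12}=\mathbb G_n\zeta_3$. When $\|\xi\|<1$, we get $Y_n=-(I+K)^{-1}\xi$, whereas $T(-\xi)=-\xi$.

**3.2. A fixed problem.** If a fixed problem has a nonempty bounded solution set $S(0)$, then $S$ is locally bounded at the origin and (H) holds.

COROLLARY 3.3. *If $S(0)$ is nonempty and bounded, then $(z_n)$ is tight. Each of its limit laws is that of a solution of $0\in\xi+KY+N_{S(0)}(Y)$, with $(\xi,K)$ centered Gaussian and $K$ skew-symmetric.*

*Proof.* The operators $S(\cdot/\sqrt n)$ form a bounded sequence. For any subsequential limit $T$, a point $u\in T(w)$ belongs to $S(0)$ and satisfies $\langle w,u-z\rangle\ge0$ for all $z\in S(0)$. Now apply Theorem 3.1. ∎

Until the end of Section 4, we assume that $S(0)=\{\bar z\}$. We fix **any** certificate $s$ of $(0,\bar z)$, with covariance $\Sigma$, and write

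$$Z_n:=-\mathbb G_ns\Rightarrow Z\sim N(0,\Sigma),\qquad Y_n:=r_n(z_n-\bar z),\qquad T_n(w):=r_n\big(S(w/\sqrt n)-\bar z\big).$$

We denote by $\tilde z_n$ any random vector that belongs to $S(Z_n/\sqrt n)$ whenever this set is nonempty.

PROPOSITION 3.4. *If $T_n\to T$, every limit law of $(Z_n,Y_n)$ is concentrated on the graph of $T$. If, moreover, $T(Z)$ is almost surely a singleton, which holds when $\Sigma$ is invertible, then $(Z_n,Y_n)\Rightarrow(Z,T(Z))$ and $r_n(z_n-\tilde z_n)\to0$ in probability.*

*Proof.* In the proof of Theorem 3.1, take $a_n=z_{n,0}=\bar z$ and $s_{n,0}=s$. Then $u_0=0$ and $g_0=-Z$. We show that $K=0$.

Since $z_{n,j}\to\bar z$ and $A(\omega,\cdot)$ is upper semicontinuous, the distance $\delta_{n,j}(\omega)$ from $s_{n,j}(\omega)$ to $A(\omega,\bar z)$ tends to zero almost surely. By domination it also does so in $L^2$. Every $a\in A(\omega,\bar z)$ satisfies $\langle s_{n,k}-a,u_{n,k}\rangle\ge0$. Taking for $a$ the point nearest to $s_{n,j}$, we obtain

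$$D^n_{jk}:=\langle s_{n,j}-s,u_{n,k}\rangle\le\Delta^n_{k0}+\delta_{n,j}\|u_{n,k}\|.$$

Thus the positive parts of $D^n_{jk}$ and $D^n_{kj}$ tend to zero in $L^2$. On the other hand,

$$D^n_{jk}+D^n_{kj}=\Delta^n_{j0}+\Delta^n_{k0}-\Delta^n_{jk}\to0\quad\text{in }L^2.$$

Hence $D^n_{jk}\to0$ in $L^2$, which gives $\Pi(g_j-g_0)=0$. Now (3.4) reads $\langle w_j-Z,u_j-Y\rangle\ge0$, and Lemma 2.1 gives $Y\in T(Z)$.

Finally, $(Z_n,r_n(\tilde z_n-\bar z))$ is tight, and its limit laws are concentrated on the graph of $T$ because $T_n\to T$. The remaining assertions follow by considering joint limits. ∎

The next theorem removes the hypothesis on $(T_n)$.

THEOREM 3.5. *Assume that $S(0)=\{\bar z\}$ and that $\Sigma$ is invertible. For any sequence $r_n>0$, the following are equivalent:*

*a) $r_n(z_n-a_n)$ is tight for some deterministic sequence $(a_n)$.*

*b) $r_n(z_n-\bar z)$ is tight.*

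*c) $(T_n)$ is bounded.*

*When they hold, $r_n(z_n-\tilde z_n)\to0$ in probability.*

*Proof.* The sample inclusion is solvable with probability tending to one, by Theorem 3.1 with the normalization $1$.

a) ⇒ b). Suppose that $r_n\|\bar z-a_n\|\to\infty$ along a subsequence. We may assume that $(\bar z-a_n)/\|\bar z-a_n\|\to e$. Dividing (2.1) at $(0,\bar z)$ by $\|\bar z-a_n\|$ gives $\langle\mathbb G_ns,e\rangle\ge-o_{\mathbb P}(1)$. This is impossible, because the left side has a nondegenerate normal limit.

b) ⇒ c). The origin is interior to $\operatorname{dom}S$. So if c) fails, then along a subsequence there are $\|w_n\|\le R$ and $z_n'\in S(w_n/\sqrt n)$ with $r_n\|z_n'-\bar z\|\to\infty$. We may assume that $e_n':=(z_n'-\bar z)/\|z_n'-\bar z\|\to e$. Let $s_n$ be corresponding certificates. As before, (2.1) gives

$$\langle w_n+\mathbb G_ns_n,e_n'\rangle\ge-o_{\mathbb P}(1).$$

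By (2.2), $\langle s_n-s,e_n'\rangle$ is nonnegative with mean at most $R/\sqrt n$, so it tends to zero in $L^2$. Therefore $\langle\mathbb G_ns,e\rangle\ge-R-o_{\mathbb P}(1)$, which is again impossible.

Under c), every subsequence of $(T_n)$ has a convergent subsequence. Proposition 3.4 then gives b) and the last assertion. ∎

*Remark 3.6.* Some condition on $\Sigma$ is needed. For the loss $\operatorname{dist}(z,[-\omega,\omega])$ with $\omega$ uniform on $[0,1]$, we have $s=0$ and $\tilde z_n=0$. Yet $z_n=\min_i\omega_i$ is a sample solution, and $nz_n$ has an exponential limit law.

## 4. Rates and limit laws.

In this section, the solution is unique and $\Sigma$ is invertible. We write $\|w\|_\Sigma:=\|\Sigma^{-1/2}w\|$ and $\chi:=\|Z\|_\Sigma$.

THEOREM 4.1. *Under these assumptions, suppose that $r_n(z_n-\bar z)\Rightarrow Y$ with $\mathbb P(Y\ne0)>0$. Then there is $\rho\ge0$ such that*

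$$r_{\lfloor\tau n\rfloor}/r_n\to\tau^{\rho/2}\quad\text{for all }\tau>0.$$

*Moreover, $Y$ has the law of $\chi^\rho W$, where $W$ is bounded and independent of $\chi$.*

*Proof.* Let $\mathcal T$ be the set of subsequential limits of $(T_n)$. By Theorem 3.5 and Proposition 3.4, it is nonempty and $T(Z)$ has the law of $Y$ for every $T\in\mathcal T$. Put

$$m_T(R):=\max\{\|u\|:u\in T(w),\ \|w\|_\Sigma\le R\}.$$

This is nondecreasing in $R$ and positive for large $R$.

*Comparison.* Let $\varepsilon\in(0,1)$ and $\theta:=(1+\varepsilon)/(1-\varepsilon)$. We claim that, for large $R$,

$$m_T(R)\le\theta\,m_{T'}((1+\varepsilon)R)\quad\text{for all }T,T'\in\mathcal T.\tag{4.1}$$

We may assume $m_T(R)>0$. Let $(w,u)$ attain this maximum, and put $e:=u/\|u\|$. If $h\in e+\varepsilon\mathbb B$ and $u'\in T(w+h)$, then $\langle u',h\rangle\ge\langle u,h\rangle$, so $\|u'\|\ge m_T(R)/\theta$. Hence, with positive constants depending only on $\varepsilon$ and $\Sigma$, and for large $R$,

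$$\mathbb P\big(\|Y\|\ge m_T(R)/\theta\big)\ge C_1e^{-(R+C_2)^2/2}>\mathbb P\big(\chi>(1+\varepsilon)R\big)\ge\mathbb P\big(\|Y\|>m_{T'}((1+\varepsilon)R)\big).$$

This proves (4.1).

*The rate.* Let $t>1$, and let $n_k,n_k'\to\infty$ with $n_k/n_k'\to t^2$. After extraction, $T_{n_k}\to T$, $T_{n_k'}\to T'$ and $r_{n_k}/r_{n_k'}\to\kappa\in[0,\infty]$. By definition,

$$T_{n_k}\big(\sqrt{n_k/n_k'}\,w\big)=(r_{n_k}/r_{n_k'})\,T_{n_k'}(w).$$

Neither $T$ nor $T'$ vanishes almost everywhere. Hence $0<\kappa<\infty$ and $T(t\,\cdot)=\kappa T'$. Using (4.1) in both directions, we get for large $R$

$$m_T(tR)\le\kappa\theta\,m_T((1+\varepsilon)R),\qquad m_T(t(1+\varepsilon)R)\ge(\kappa/\theta)\,m_T(R).$$

Iterating these inequalities and letting $\varepsilon\to0$ gives

$$\lim_{R\to\infty}\frac{\log m_T(R)}{\log R}=\frac{\log\kappa}{\log t}.$$

By (4.1), the left side is a number $\rho\ge0$ that does not depend on $T\in\mathcal T$. Thus $\kappa=t^\rho$ for every extraction, which proves the first assertion. It also shows that $T(tZ)$ has the law of $t^\rho Y$ for all $t\ge1$ and $T\in\mathcal T$.

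*The law.* Fix $T\in\mathcal T$, and write $Z=\chi\Theta$ with $\Theta$ independent of $\chi$. For $t>1$ and a bounded continuous $\psi$, define for almost every $r>0$

$$\varphi(r):=\mathbb E\psi(T(tr\Theta))-\mathbb E\psi(t^\rho T(r\Theta)).$$

We have shown that $\mathbb E\varphi(\tau\chi)=0$ for all $\tau>1$. Uniqueness of the Laplace transform in the variable $r^2$ gives $\varphi=0$ almost everywhere. Now use a countable determining family of functions $\psi$ and Fubini's theorem. It follows that the law of $r^{-\rho}T(r\Theta)$ is the same for almost every $r$. This law has bounded support. Hence $W:=\chi^{-\rho}T(Z)$ is bounded and independent of $\chi$. ∎

Thus the tails of the limit determine the exponent of the rate. If $\rho>0$, then $-\log\mathbb P(\|Y\|>y)$ has exact order $y^{2/\rho}$. In particular, a nonconstant Gaussian limit forces $r_n/\sqrt n$ to be slowly varying.

We now describe the domains of attraction.

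THEOREM 4.2. *Assume that $S(0)=\{\bar z\}$ and that $\Sigma$ is invertible. The following are equivalent:*

*a) $(Z_n,Y_n)$ converges in law, and the limit of $Y_n$ is not almost surely zero.*

*b) $r_n(S(\cdot/\sqrt n)-\bar z)\to T$ for some $T\not\equiv0$.*

*In this case the limit is $(Z,T(Z))$, and there is $\rho\ge0$ with $T(tw)=t^\rho T(w)$ for all $t>0$. For potential problems, these conditions are also equivalent to:*

*c) $Y_n$ converges in law to a limit that is not almost surely zero.*

*The laws arising in c) from potential problems with covariance $\Sigma$ are exactly those of $\nabla h(Z)$. Here $h:\mathbb R^d\to[0,\infty)$ is convex, not identically zero, and positively homogeneous of some degree $1+\rho\ge1$.*

*Proof.* Proposition 3.4 gives b) ⇒ a), and a) ⇒ c) is clear. Under a), the sequence $(T_n)$ is bounded and the law of $(Z,T(Z))$ is the same for all $T\in\mathcal T$. These operators therefore agree almost everywhere, so $\mathcal T$ is a singleton and b) holds. The identity $T(t\,\cdot)=t^\rho T'$ from the preceding proof gives homogeneity.

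For a potential problem, every $T\in\mathcal T$ is cyclically monotone. Hence $T=\partial h$ with $h$ finite and convex and $h(0)=0$. Also $h\ge0$, since $0\in T(0)$. By McCann's theorem [11], two gradients of convex functions that transport an absolutely continuous probability to the same law agree almost everywhere for that probability. Thus c) ⇒ b), and $h$ is homogeneous of degree $1+\rho$.

Conversely, let $h$ be as in the statement. We minimize $\psi^*(z)-\mathbb E\langle\zeta,z\rangle$ with $\zeta\sim N(0,\Sigma)$, so that $S=\partial\psi$ and $z_n$ has the law of $\nabla\psi(Z/\sqrt n)$.

If $\rho>0$, take $\psi=h$ and $r_n=n^{\rho/2}$. If $\rho=0$, take $\psi=k\circ h$ and $r_n=\log\sqrt n$, where $k(0)=0$ and $k'(t)=1/\log(e+1/t)$. In both cases $S(0)=\{0\}$ and $r_n\nabla\psi(Z/\sqrt n)\to\nabla h(Z)$ almost surely. ∎

For $d=1$, these are Smirnov's laws [19]. At the usual rate we obtain the following criteria.

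COROLLARY 4.3. *Assume that $S(0)=\{\bar z\}$ and that $\Sigma$ is invertible.*

*a) $\sqrt n(z_n-\bar z)$ is tight if and only if $S(v)\subset\bar z+O(\|v\|)\mathbb B$ as $v\to0$.*

*b) $\sqrt n(z_n-\bar z)=MZ_n+o_{\mathbb P}(1)$ if and only if $S$ is differentiable at $0$ with derivative $M$. The "if" part holds for every $\Sigma$.*

*c) For potential problems, $\sqrt n(z_n-\bar z)$ has a centered Gaussian limit if and only if $S$ is differentiable at $0$.*

*Proof.* Take $r_n=\sqrt n$. The condition on $S$ in a) says that $(T_n)$ is bounded, and the one in b) says that $T_n\to M$. So a) and b) follow from Theorem 3.5 and Proposition 3.4. For c), every centered Gaussian law is that of $MZ$ for some symmetric positive semidefinite $M$. McCann's theorem then gives $\mathcal T=\{M\}$. ∎

*Remark 4.4.* Part c) fails for general monotone problems. In $\mathbb R^2$, let $S(v)$ be $v$ rotated by the angle $\frac14\sin\log\|v\|$. Then $S-I$ is $\frac12$-Lipschitz, so $S$ is maximal monotone. Take $B=S^{-1}$ and $A(\omega,z)=\{\zeta(\omega)\}$ with $\zeta$ standard normal. Then $\sqrt nz_n$ is standard normal for every $n$, although $S$ is not differentiable at $0$.

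## 5. Supremum functions in stochastic programming.

Let $\mathcal H$ be a separable Hilbert space, and let $\mathcal Q\subset\mathcal H$ and $\mathcal C\subset\mathbb R^m$ be nonempty, closed and convex. Throughout this section, $f_c(\omega,y)$ is real valued and integrable in $\omega$. It is concave in $c\in\mathbb R^m$, and convex in $y\in\mathcal H$ when $c\in\mathcal C$. On bounded sets it is Lipschitz in $(y,c)$, with a square integrable constant. The operator

$$A(\omega,(y,c)):=\partial_yf_c(\omega,y)\times\partial_c(-f_c)(\omega,y)$$

is monotone on $\mathcal Q\times\mathcal C$. Subdifferentiation commutes with expectation for continuous convex expectation functionals [14, Proposition 5.1]. Hence $\bar A$ is the corresponding operator for $\mathbb Ef_c(\omega,y)$.

**5.1. Minimax programs.** For $\mathcal H=\mathbb R^d$, the results of Sections 3 and 4 apply, with $B=N_{\mathcal Q\times\mathcal C}-(v,b)$, to the saddle points of

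$$\min_{y\in\mathcal Q}\ \sup_{c\in\mathcal C}\ \mathbb Ef_c(\omega,y)-\langle v,y\rangle+\langle b,c\rangle.\tag{5.1}$$

Lagrangians with $\mathcal C=\mathbb R^m_+$ cover convex programs with nonsmooth expectation constraints.

COROLLARY 5.1. *Let $\mathcal H=\mathbb R^d$. For Lebesgue almost every $(v,b)$ such that (5.1) has a saddle point, that point $\bar z$ is unique and $\sqrt n(z_n-\bar z)$ has a centered Gaussian limit.*

*Proof.* The domain of $(\bar A+N_{\mathcal Q\times\mathcal C})^{-1}$ has a null boundary. Apply Mignot's theorem and the "if" part of Corollary 4.3 b). ∎

**5.2. Proximal points in Hilbert space.** From now on, $\mathcal C$ is compact and $\lambda>0$. Define

$$F^b(y):=\delta_{\mathcal Q}(y)+\max_{c\in\mathcal C}\big(\mathbb Ef_c(\omega,y)+\langle b,c\rangle\big),$$

and let $F_n^b$ be its sample version. The proximal point $\mathrm P_\lambda F^b(x)$ minimizes $F^b+\|\cdot-x\|^2/(2\lambda)$, and the minimal value is the Moreau envelope $\mathrm e_\lambda F^b(x)$.

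By [14, Theorems 3.1 and 3.5], this envelope is the maximum over $c$ of the envelopes of the members. The maximum is attained on a nonempty set $\mathcal C^b_\lambda(x)$, and each maximizing member has the same proximal point as $F^b$. Hence, for $B(y,c):=(y/\lambda+N_{\mathcal Q}(y))\times N_{\mathcal C}(c)$,

$$S(x/\lambda,b)=\{\mathrm P_\lambda F^b(x)\}\times\mathcal C^b_\lambda(x).$$

The same holds for the sample problem. In either problem, solutions $z=(y,c)$ and $z'=(y',c')$ for parameters $p$ and $p'$ satisfy

$$\langle p-p',z-z'\rangle\ge\|y-y'\|^2/\lambda.\tag{5.2}$$

THEOREM 5.2. *Let $\gamma$ be a nondegenerate Gaussian measure on $\mathcal H$. For $\gamma\otimes\mathrm{Leb}$ almost every $(x,b)$, the set $\mathcal C_\lambda^b(x)$ is a singleton $\{\bar c\}$. Moreover, for any random active indices $c_n$ of the sample problems,*

$$\sqrt n\,\big(\mathrm P_\lambda F_n^b(x)-\mathrm P_\lambda F^b(x),\ c_n-\bar c\big)$$

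*converges in law, for the norm topology, to a centered Gaussian vector in $\mathcal H\times\mathbb R^m$.*

*Proof.* Put $\mathcal Z:=\mathcal H\times\mathbb R^m$ and $p=(x/\lambda,b)$. Let $\mathcal Z_k$ be spanned by $\mathbb R^m$ and the first $k$ eigenvectors of the covariance of $\gamma$. The conditional measures on cosets of $\mathcal Z_k$ are equivalent to Lebesgue measure. Fix a countable dense set $D\subset\bigcup_k\mathcal Z_k$ and a Borel selection $z(p)=(y(p),c(p))$ of $S$. The exceptional sets below are measurable for the completed measure, so Fubini's theorem applies to them.

*Differentiability.* On a coset of $\mathcal Z_k$, the projection of $S$ onto $\mathcal Z_k$ is monotone and everywhere defined. By Mignot's theorem it is single valued and differentiable almost everywhere. At such points, (5.2) shows that $y$ is pointwise Lipschitz along $\mathcal Z_k$. By Stepanov's theorem [3], a Hilbert-valued map on a finite-dimensional space is differentiable at almost every point where it is pointwise Lipschitz. Thus, for almost every $p$, the map $z$ has a linear derivative $M=(M_1,M_2)$ along $\bigcup_k\mathcal Z_k$.

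By (5.2), $M$ is monotone and $\|M_1(v,0)\|\le\lambda\|v\|$. Expanding $\langle(v,b'),M(v,b')\rangle\ge0$ for $\|v\|,\|b'\|\le1$ shows that $M_2(\cdot,0)$ is bounded too. So $M$ extends to a bounded operator on $\mathcal Z$.

*Certificates.* We may replace $\mathcal A$ by the countably generated $\sigma$-algebra generated by $f$. Then $L^2(\Omega,\mathcal Z)$ is separable. The certificates of $(p,z)$ form a closed convex subset of this space. By weak compactness, the pairs $(p,z)$ for which this subset meets a given closed ball form a closed set. Hence there is a Borel, locally bounded choice of certificates $s_p$ of $(p,z(p))$.

For almost every $p$ and all $h\in D$, the origin is a Lebesgue point of $t\mapsto s_{p+th}$. Fix such a $p$ at which $M$ exists. For each $h\in D$ there are then numbers $t_n$ with $\sqrt n\,t_n\to1$ and $s_{p+t_nh}\to s_p$ in $L^2$.

*Linearization.* Put $Y_n:=\sqrt n(z_n-z(p))$ and $Z_n:=-\mathbb G_ns_p$. The latter converges in law to a Gaussian vector in $\mathcal Z$. The point $z(p+t_nh)$ solves the sample problem with parameter $p+t_nh+n^{-1/2}\mathbb G_ns_{p+t_nh}$. Hence (5.2) gives

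$$\langle h-Z_n+\alpha,\;Mh+\beta-Y_n\rangle\ge\|(Mh+\beta-Y_n)_1\|^2/\lambda,\tag{5.3}$$

where, for each $h\in D$, the errors $\alpha$ and $\beta$ tend to zero in probability.

Fix $\delta>0$ and a compact set in $\mathcal Z$. Using a finite net from $D$, we see that with probability tending to one, (5.3) holds for every $h$ in this set with some $\|\alpha\|,\|\beta\|\le\delta/2$.

Put $(W_1,W_2):=Y_n-MZ_n$. Since $(Z_n)$ is tight, with arbitrarily high probability we may take $h=Z_n+\delta(0,e)$, where $e\in\mathbb R^m$ is a unit vector with $\langle e,W_2\rangle=\|W_2\|$. Set $\beta':=\delta M(0,e)+\beta$ and $\kappa:=\|M\|+1$, so that $\|\beta'\|\le\kappa\delta$. Then (5.3) implies

$$\frac\delta2\|W_2\|+\frac1\lambda\|W_1-\beta_1'\|^2\le2\kappa\delta^2+\frac\delta2\|W_1-\beta_1'\|.$$

Thus $\|Y_n-MZ_n\|\le C\delta$, with $C$ depending only on $\lambda$ and $\kappa$. As $\delta$ is arbitrary, $Y_n-MZ_n\to0$ in probability. ∎

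Since $\nabla\mathrm e_\lambda F^b=(I-\mathrm P_\lambda F^b)/\lambda$, the same conclusion holds for the gradient of the Moreau envelope.

**5.3. Several active indices.** When the active index is not unique, Corollary 3.3 does not resolve the error of the proximal point. For weighted sums in finite dimension, this can be done at every base point.

Let $\mathcal H=\mathbb R^d$, $\mathcal C\subset\mathbb R^m_+$ and $f_c(\omega,y)=\langle c,G(\omega,y)\rangle$, where $G$ has convex components. Fix $x$, and put $\bar y:=\mathrm P_\lambda F^0(x)$. Choose a dense sequence $(c^j)$ in $\mathcal C_\lambda^0(x)$. For each $j$, choose a selection $s^j(\omega)\in\partial_yf_{c^j}(\omega,\bar y)$ with $-\mathbb Es^j\in(\bar y-x)/\lambda+N_{\mathcal Q}(\bar y)$.

THEOREM 5.3. *In this setting, assume that the covariance $\Gamma$ of $G(\cdot,\bar y)$ is invertible, and put $b_n:=n^{-1/2}\mathbb G_nG(\cdot,\bar y)$. There are integers $k_n\to\infty$ with the following property. Let $j_n$ be the first maximizer of $\langle b_n,c^j\rangle$ over $j\le k_n$, and let*

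$$\tilde y_n:=\mathrm P_\lambda F^{b_n}\big(x-\lambda n^{-1/2}\mathbb G_ns^{j_n}\big).$$

*Then $\|\mathrm P_\lambda F_n^0(x)-\tilde y_n\|=o_{\mathbb P}\big(n^{-1/2}+\|\tilde y_n-\bar y\|\big)$.*

*Proof.* Let $(y_n,c_n)$ be a saddle point of the sample problem, and $(\tilde y_n,\tilde c_n)$ one of the problem defining $\tilde y_n$. Fix $\varepsilon>0$, and replace $k_n$ by a constant $k$. By a diagonal argument, it suffices to show that, for each large $k$ and then all large $n$,

$$\|y_n-\tilde y_n\|^2\le2\lambda\varepsilon n^{-1/2}\big(\|y_n-\bar y\|+\|\tilde y_n-\bar y\|\big)\tag{5.4}$$

with probability at least $1-\varepsilon$.

*The indices.* We have $\sqrt nb_n\Rightarrow\xi\sim N(0,\Gamma)$. Almost surely, $\langle\xi,\cdot\rangle$ has a unique maximizer $c(\xi)$ on $\mathcal C^0_\lambda(x)$. Both saddle points approach $\{\bar y\}\times\mathcal C_\lambda^0(x)$ in probability, by Corollary 3.3 and the upper semicontinuity of $S$.

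Inequality (2.1) at $(\bar y,c^j)$ gives $\langle\sqrt nb_n,c_n-c^j\rangle\ge-o_{\mathbb P}(1)$ for every $j$. Monotonicity of $S$ gives the same for $\tilde c_n$. Hence $(\sqrt nb_n,c_n,\tilde c_n)\Rightarrow(\xi,c(\xi),c(\xi))$. Consequently $\|c_n-c^{j_n}\|+\|\tilde c_n-c^{j_n}\|$ tends to zero in probability when first $n\to\infty$ and then $k\to\infty$.

*The remainders.* For $y=\bar y+tu$ with $\|u\|=1$ and $0<t\le1$, put

$$q_y:=\frac{G(\cdot,y)-G(\cdot,\bar y)}t,\qquad h^j_y:=\langle c^j,q_y\rangle-\langle s^j,u\rangle\ge0.$$

The $h_y^j$ and the components of $q_y$ are nondecreasing in $t$. They are bounded by a common $L\in L^2$ and are $L$-Lipschitz in $u$. Ordered functions $h\le h'$ of this kind satisfy $\mathbb E(h'-h)^2\le2\mathbb E[L(h'-h)]$. So these classes have polynomial $L^2$ bracketing numbers, uniformly in $j$, and they are Donsker [21, Section 2.5]. In particular, $\sup_y\|\mathbb G_nq_y\|=O_{\mathbb P}(1)$.

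Define $\epsilon_n(j,\eta):=\sup\{|\mathbb G_nh_y^j|:\mathbb Eh_y^j\le\eta\}$. As $\eta\to0$, the $L^2$ norms of the functions in this supremum tend to zero uniformly in $j$. Decompose the limiting Gaussian process as

$$\mathbb Gh=\langle a(h),\Gamma^{-1/2}\xi\rangle+\mathbb G'h,$$

where $\|a(h)\|\le\|h\|_{L^2}$ and $\mathbb G'$ is independent of $\xi$. By Dudley's entropy bound, the expected supremum of $|\mathbb G'h|$ over these functions tends to zero with $\eta$, uniformly in $j$. The index $j_n$ is a function of $\sqrt nb_n$ that is locally constant almost everywhere. Conditioning on $\xi$ therefore gives $\eta>0$, independent of $k$, with

$$\limsup_n\mathbb P\big(\epsilon_n(j_n,\eta)>\varepsilon\big)<\varepsilon/2.$$

*Comparison.* Let $\mathcal L(y,c):=\langle c,\mathbb EG(\omega,y)\rangle+\|y-x\|^2/(2\lambda)$. By the choice of $s^j$,

$$\|y-\bar y\|\,\mathbb Eh_y^j\le\mathcal L(y,c^j)-\mathcal L(\bar y,c^j)\quad\text{for }y\in\mathcal Q.$$

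Since $y_n$ minimizes the sample Lagrangian at $c_n$, the function $h^{j_n}_{y_n}$ has mean at most $C\|c_n-c^{j_n}\|+O_{\mathbb P}(n^{-1/2})$. The same holds for $(\tilde y_n,\tilde c_n)$. For large $k$ and $n$, both means are thus at most $\eta$ with high probability.

Up to a constant, the difference between the two Lagrangians is

$$D(y,c)=n^{-1/2}\|y-\bar y\|\,\big(\mathbb G_nh_y^{j_n}+\langle c-c^{j_n},\mathbb G_nq_y\rangle\big),$$

with $D(\bar y,\cdot)=0$. Adding their saddle inequalities gives

$$\|y_n-\tilde y_n\|^2/\lambda\le D(\tilde y_n,c_n)-D(y_n,\tilde c_n).$$

For large $k$ and $n$, the last factor in $D$ is at most $2\varepsilon$ in absolute value in both terms, with probability at least $1-\varepsilon$. This proves (5.4). ∎

## 6. Final comments.

For a finite-dimensional stochastic monotone problem with square integrable data, a unique solution and an invertible covariance, the first-order behavior of the sample solution is determined by the solution map and one certificate. Under these assumptions, regularity conditions on the solution map that are usually imposed as hypotheses become necessary and sufficient criteria (Corollary 4.3).

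Several questions remain. We have considered only scalar normalizations, so coordinates that converge at different rates are not resolved separately, except in Theorem 5.3. For minimax problems, Theorem 4.2 characterizes joint convergence with the noise, while Theorem 4.1 gives only a necessary form for the marginal laws. Finally, our index sets are finite dimensional, and Theorem 5.2 says nothing about the exceptional parameters in an infinite-dimensional space.
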